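# On Recovering a Policy from Sampled Constraints in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

Constraint sampling approximates the optimal cost-to-go function of a discounted Markov decision process from polynomially many samples, provided that they resemble the states visited by an optimal policy. We ask what it costs to obtain a good policy as well. Suppose that $K$ basis functions represent the optimal cost-to-go exactly, that there are at most $A$ actions per state, and that ties between optimal actions are broken in a fixed order. Suppose also that states can be drawn from an unknown distribution within a factor $e^{\eta}$ of the ideal one, in both directions, and that the costs and transition probabilities at any state can be inspected. With discount factor $\alpha$, let
$$\Lambda=\sqrt{\ln(1/\epsilon)\,\ln A\,\ln\cosh\eta\,/\,(1-\alpha)}.$$
We show that, up to polynomial factors, $e^{O(\Lambda)}$ samples and inspections suffice to come within $\epsilon/(1-\alpha)$ of the optimal cost. We also show that $e^{\Omega(\Lambda)}$ are necessary when $\epsilon\le10^{-3}$ and $\Lambda\le\min\{A,\sqrt K,1/(1-\alpha)\}$. Thus a small distortion of the sampling distribution, harmless for approximation, can make control superpolynomially expensive. Computation time is not counted.

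*Key words:* Markov decision processes; approximate linear programming; constraint sampling; lower bounds

*MSC2020 subject classification:* Primary: 90C39, 90C40; secondary: 68Q17

## 1. Introduction.

De Farias and Van Roy (2004) showed that the approximate linear program of a Markov decision process can be replaced by a polynomial number of randomly sampled constraints. They pointed out two limitations of their theorem. The samples must come from a distribution determined by an optimal policy, and the conclusion concerns the cost-to-go function rather than the performance of a policy. On the first point, they observed that a distribution dominating the ideal one up to a constant factor works about as well. The second they left open.

We determine how far their theorem can be extended in both directions at once when the basis is exact. The sampled linear program can be used to construct a good policy. However, the cost of doing so is far more sensitive to the sampling distribution than the cost of approximation, and no other method avoids this sensitivity.

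### 1.1. Markov decision processes.

Consider a Markov decision process (MDP) with a finite state space $\mathcal S$ and ordered action sets $\mathcal A_x$ of size at most $A$, where $A\ge2$. The costs are $g_a(x)\in[0,1]$, the transition probabilities are $P_a(x,y)$, and the discount factor is $\alpha\in[1/2,1)$. Put $H=1/(1-\alpha)$. For a stationary policy $u$, let $T_uJ=g_u+\alpha P_uJ$. The optimal cost-to-go function $J^*$ is the unique solution of $J=\min_uT_uJ$, and it takes values in $[0,H]$. Products, squares, absolute values, and inequalities of vectors are componentwise.

We are given a matrix $\Phi$ whose columns are at most $K$ basis functions, and a positive probability vector $c$ on $\mathcal S$. The latter serves both as the state-relevance weights and as the distribution of the initial state. For a weight vector $r$, let $u_r$ be the policy that is greedy with respect to $\Phi r$, with ties resolved in favor of the first action.

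**Assumption 1.1.** *There is a vector $r^*$ such that $J^*=\Phi r^*$.*

Let $u^*=u_{r^*}$ and $P=P_{u^*}$. The ideal sampling distribution is
$$\mu^{*T}=(1-\alpha)c^T(I-\alpha P)^{-1}.$$
Since $\mu^{*T}=(1-\alpha)c^T+\alpha\mu^{*T}P$, we have
$$c\le H\mu^*,\qquad \alpha\mu^{*T}P\le\mu^{*T}.\tag{1}$$

### 1.2. Constraint sampling.

The approximate linear program (ALP) of Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003) maximizes $c^T\Phi r$ subject to
$$g_a(x)+\alpha\sum_yP_a(x,y)(\Phi r)(y)\ge(\Phi r)(x)\tag{2}$$
for all pairs $(x,a)$. Under Assumption 1.1 it recovers $J^*$, and hence an optimal policy.

The reduced linear program (RLP) imposes (2) only at $m$ independent pairs, each consisting of a state drawn from a distribution $\bar\mu$ and a uniformly chosen action. It also confines $r$ to a bounding set, which we take to be $\{r:0\le\Phi r\le H\}$. The idealized scheme of de Farias and Van Roy (2004), with a constant Lyapunov function, has $\bar\mu=\mu^*$. We allow a distortion $\eta\ge0$.

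**Assumption 1.2.** *The sampling distribution satisfies $e^{-\eta}\mu^*\le\bar\mu\le e^{\eta}\mu^*$.*

### 1.3. Controllers.

A *controller* knows $\mathcal S$, the action sets, $\alpha$, $\Phi$, $c$, and $\eta$. It does not know the costs, the transition probabilities, or $\bar\mu$. It may perform two kinds of *operation*:

- A *sample* returns an independent state with distribution $\bar\mu$.
- An *inspection* of any chosen state $x$ returns $g_a(x)$ and $P_a(x,\cdot)$ exactly, for all $a\in\mathcal A_x$.

The system starts at a state drawn from $c$. The controller observes the successive states and chooses the actions. It may randomize, and it may perform operations adaptively, before or during the run. It is *$\epsilon$-optimal* if its expected discounted cost is at most $c^TJ^*+\epsilon H$.

Let $Q=Q(K,A,\alpha,\eta,\epsilon)$ be the least $q$ for which some controller using at most $q$ operations is $\epsilon$-optimal on every instance satisfying Assumptions 1.1 and 1.2.

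### 1.4. Results of the analysis.

Define
$$L=H\ln\frac1\epsilon,\qquad\kappa=\cosh\eta,\qquad\Lambda=\sqrt{L\,\ln A\,\ln\kappa}.$$
There are two main results.

(i) *The RLP leads to a good policy.* For $\epsilon\le1/4$ and an absolute constant $C$,
$$Q\le\left(KAH\kappa\,e^{\Lambda}/\epsilon\right)^C.$$
The controller uses the RLP solution as a target for least-squares fitting. At run time it only switches among greedy policies (Theorem 3.1).

(ii) *The exponent cannot be improved.* For $\epsilon\le10^{-3}$,
$$Q\ge\frac1{AL}\exp\left(\frac1{64}\min\{\Lambda,A,\sqrt K,H\}\right)-L.$$
This holds for all controllers, including those that search at run time (Theorem 4.1).

When $\Lambda\le\min\{A,\sqrt K,H\}$ and $\epsilon\le 10^{-3}$, we have $\ln\kappa\le\Lambda$. The two bounds then show that $\ln(Q+L)$ is of order $\Lambda$, up to an additive term $O(\ln(KAH/\epsilon))$.

For example, take $A=H$, $K=H^2$, $\epsilon=10^{-3}$, and $\eta\le1$. Then $\Lambda$ is of order $\eta\sqrt{H\ln H}$, so
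$$Q\text{ is polynomial in }H\quad\text{if and only if}\quad\eta=O\left(\sqrt{(\ln H)/H}\right).$$
If every sampling probability is correct to within one percent, the RLP approximates $J^*$ at polynomial cost, whereas control requires $\exp(\Theta(\sqrt{H\ln H}))$ operations.

Some restriction on ties is necessary for (i). If the samples may come from an arbitrary optimal policy, as in de Farias and Van Roy (2004), the cost of control is exponential in $\min\{A,\sqrt K,H\}$, up to an additive term $H$, even when $\eta=0$ (Theorem 5.1).

### 1.5. Literature review.

Later work on sampled or relaxed ALPs includes Desai et al. (2012), Lakshminarayanan et al. (2018), and Fathi and Lee (2026). These papers bound the error of modified programs or weaken the requirements on the retained constraints. Our question is the least cost of control by any method, and two other lines of work bear on it.

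The first assumes an exact representation of optimal values. Weisz et al. (2021) give a planner with polynomial query cost when $A$ is fixed, so a superpolynomial lower bound needs a growing number of actions. Weisz et al. (2022) prove an exponential lower bound for finite horizons and noisy rewards. Their planner receives no samples from an optimal policy. One component of our example, the lock of §4.1, adapts their search for a hidden vertex of a hypercube to discounting and exact observations.

Polynomial bounds are known when an expert's *action* can be requested at any state (Amortila et al. 2022), and when one distribution covers *all* policies (Mhammedi et al. 2024). Liu et al. (2026) show that localizing the value function does not suffice for choosing a policy from offline data. Their learner cannot inspect further states.

The second line is policy search from a given state distribution. The backward construction in §3 comes from Bagnell et al. (2003), whose guarantee degrades with the horizon times the variation distance from the ideal distribution. Krishnamurthy et al. (2025) prove lower bounds when either a simulator or a sampling distribution is available alone. With both available, they obtain a positive result for block MDPs.

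The closest antecedent of our exponent is Li (2026), who studies policy learning from resets without a simulator. Li groups time steps into blocks and obtains a bound exponential in the square root of the horizon when the sampling distribution dominates every transition law. We use the same balance between block length and error amplification. Our assumption involves only the optimal policy, and our amplification is of second order in $\eta$. To our knowledge, no earlier lower bound allows exact inspection of all states together with nearly ideal samples and an exact linear basis.

We also use the trajectory trees of Kearns et al. (2000), the double sampling of Baird (1995), and a form of the Kantorovich inequality. The benefit of minimizing a squared loss over a convex hull is familiar from Lee et al. (1998).

### 1.6. Organization of the paper.

Section 2 records the approximation guarantee that we need. Section 3 turns it into a policy. Section 4 gives the example behind the lower bound, §5 treats ties, and §6 lists open issues.

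## 2. Complexity of a good approximation.

We use Theorem 2.1 of de Farias and Van Roy (2004), which states the following. Take a feasible system of linear inequalities in $K$ variables, a probability distribution on them, and $\zeta,\delta\in(0,1)$. Draw
$$m\ge\frac4\zeta\left(K\ln\frac{12}\zeta+\ln\frac2\delta\right)\tag{3}$$
inequalities independently. With probability at least $1-\delta$, every vector that satisfies the sampled inequalities violates a set of probability at most $\zeta$.

The next lemma is a variant of their Theorem 3.1, with the error measured under $\mu^*$. By (1), it also bounds the error under $c$.

**Lemma 2.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\xi,\delta\in(0,1)$. Put $t_0=\lceil H\ln(2/\xi)\rceil$ and $\zeta=\xi/(4t_0Ae^\eta)$. If $m$ satisfies (3), then with probability at least $1-\delta$, every optimal solution $\hat r$ of the RLP satisfies*
$$\mu^{*T}|\Phi\hat r-J^*|\le\xi H.\tag{4}$$

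**Proof.** Let $\Delta=\Phi\hat r-J^*$ and $\rho=\Phi\hat r-T_{u^*}\Phi\hat r=(I-\alpha P)\Delta$. On the event of the quoted theorem, $\mu^*\{x:\rho(x)>0\}\le Ae^\eta\zeta$. Since $\rho\le H$, the positive part of $\rho$ has mean at most $\xi H/(4t_0)$ under $\mu^*$.

Because $r^*$ is feasible for the RLP, $\mu^{*T}\rho=(1-\alpha)c^T\Delta\ge0$. Hence $\mu^{*T}|\rho|\le\xi H/(2t_0)$. Finally,
$$\Delta=\sum_{t<t_0}(\alpha P)^t\rho+(\alpha P)^{t_0}\Delta.$$
Using (1) and $|\Delta|\le H$, we obtain $\mu^{*T}|\Delta|\le t_0\mu^{*T}|\rho|+\alpha^{t_0}H\le\xi H$. □

## 3. Complexity of a good policy.

Write $\hat J=\Phi\hat r$. We build a policy backward in blocks of $k$ steps, starting with terminal cost $\hat J$. For each block, we choose a distribution over greedy policies that keeps the resulting cost-to-go close to $\hat J$ in mean square under $\bar\mu$.

The following inequality shows that fitting under the wrong distribution inflates the root mean square error by only $\kappa=1+O(\eta^2)$ for small $\eta$.

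**Lemma 3.1.** *For all real $y,z$ and all $\lambda\in[e^{-\eta},e^\eta]$,*
$$y^2\le\kappa^2z^2+2\kappa\lambda\,y(y-z).$$

**Proof.** The right side minus the left side equals $(\kappa z-\lambda y)^2+(e^\eta-\lambda)(\lambda-e^{-\eta})y^2$. □

For a function $J$ with values in $[0,H]$, define
$$\Gamma_J(r,r')=\bar\mu^T\left[(T_{u_r}^kJ-\hat J)(T_{u_{r'}}^kJ-\hat J)\right].$$

**Lemma 3.2.** *Suppose that, at any state $x$, a random variable in $[0,H]$ with mean $J(x)$ can be generated with at most $B$ inspections. Let $\xi,\delta\in(0,1)$. Using $A^k(B+1)$ times a polynomial in $K,k,A,1/\xi,1/\delta$ operations, one can compute a symmetric function $\hat\Gamma$ such that, with probability at least $1-\delta$,*
$$|\hat\Gamma(r,r')-\Gamma_J(r,r')|\le\xi H^2/2\qquad\text{for all }r,r'.$$
*Moreover, $\hat\Gamma$ depends on each argument only through its cell in a finite partition of the weight space.*

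**Proof.** Grow a tree of depth $k$ from a state $x$ by inspecting each node and drawing one successor for each action. At each leaf, generate an independent estimate of $J$. A weight vector $r$ selects the path followed by $u_r$ in this tree. Let $X_r\in[0,H]$ be the discounted cost along that path plus $\alpha^k$ times the estimate at its leaf. Its conditional mean is $(T_{u_r}^kJ)(x)$.

Draw $x$ from $\bar\mu$ and grow two independent trees from it, giving $X_r$ and $X'_r$. Then
$$\tfrac12\left[(X_r-\hat J(x))(X'_{r'}-\hat J(x))+(X_{r'}-\hat J(x))(X'_r-\hat J(x))\right]$$
lies in $[-H^2,H^2]$ and has mean $\Gamma_J(r,r')$. Let $\hat\Gamma$ be the average of $m$ independent copies. Each copy uses at most $1+2A^k(B+1)$ operations.

The trees have at most $2mA^k$ internal nodes in all. At each of them, $u_r$ is determined by the signs of at most $A(A-1)/2$ affine functions of $r$. A collection of $j$ affine functions on $\mathbb R^K$ has at most $(2j+1)^K$ sign patterns. The weights therefore fall into at most $\Pi=(2mA^{k+2})^K$ cells, on each of which all the paths are fixed.

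Symmetrization and the maximal inequality for finitely many Rademacher sums (Boucheron et al. 2005, §3) give
$$E\sup_{r,r'}|\hat\Gamma(r,r')-\Gamma_J(r,r')|\le2H^2\sqrt{2\ln(2\Pi^2)/m}.$$
By Markov's inequality, a polynomially large $m$ suffices. □

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $\epsilon\in(0,1/4]$,*
$$Q\le\left(KAH\kappa\,e^\Lambda/\epsilon\right)^C.$$
*The bound is attained by a controller that, during the run, draws no samples and inspects only its current state.*

**Proof.** Set
$$k=1+\left\lfloor\frac{\Lambda}{\ln A}\right\rfloor,\qquad N=\left\lceil\frac{2L}k\right\rceil,\qquad\xi=\frac{\epsilon^2}{112NH\kappa^{2N}},\qquad\delta=\frac{\epsilon}{2(N+1)}.$$
Compute $\hat J$ as in Lemma 2.1, and let $J_0=\hat J$. For $j=0,\dots,N-1$, apply Lemma 3.2 to $J_j$. Extend $\hat\Gamma$ and $\Gamma_{J_j}$ bilinearly to finitely supported distributions on weights. Choose such a distribution $\omega_j$ to minimize $\hat\Gamma(\omega,\omega)$. The minimum exists because there are finitely many cells. Put
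$$J_{j+1}=\sum_r\omega_j(r)\,T_{u_r}^kJ_j.$$

Each $J_j$ takes values in $[0,H]$. To estimate $J_j(x)$ without bias, draw independent weights from $\omega_{j-1},\dots,\omega_0$, simulate their greedy policies in this order for $k$ steps each, and charge terminal cost $\hat J$. Thus Lemma 3.2 applies with $B=Nk$.

The controller likewise draws weights from $\omega_{N-1},\dots,\omega_0$ and follows each greedy policy for $k$ steps. Afterward it acts arbitrarily.

With probability at least $1-\epsilon/2$, inequality (4) holds and all $N$ estimates are accurate. Assume this, and let $E_j=\mu^{*T}(J_j-J^*)^2$. By (4), $E_0\le\xi H^2$. Fix $j$ and write
$$y=J_{j+1}-J^*,\qquad z=T_{u^*}^kJ_j-J^*=(\alpha P)^k(J_j-J^*).$$
Jensen's inequality and (1) give $\mu^{*T}z^2\le E_j$.

The derivative of $\hat\Gamma(\omega,\omega)$ at $\omega_j$, in the direction of the point mass at $r^*$, is nonnegative. Hence $\hat\Gamma(\omega_j,\omega_j)\le\hat\Gamma(\omega_j,r^*)$, and so
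$$\bar\mu^T\left[(J_{j+1}-\hat J)(y-z)\right]=\Gamma_{J_j}(\omega_j,\omega_j)-\Gamma_{J_j}(\omega_j,r^*)\le\xi H^2.$$
Now $|y-z|\le H$ and $\bar\mu^T|\hat J-J^*|\le e^\eta\xi H$. Therefore
$$\bar\mu^T[y(y-z)]\le(1+e^\eta)\xi H^2\le3\kappa\xi H^2.$$
Apply Lemma 3.1 at each state with $\lambda=\bar\mu(x)/\mu^*(x)$, and average under $\mu^*$. This yields
$$E_{j+1}\le\kappa^2(E_j+6\xi H^2).$$
It follows that $E_N\le7N\kappa^{2N}\xi H^2=\epsilon^2H/16$. By (1),
$$c^T(J_N-J^*)\le\sqrt{HE_N}\le\epsilon H/4.$$

Replacing the terminal cost $\hat J\ge0$ by the true continuation cost adds at most $\alpha^{Nk}H\le\epsilon^2H\le\epsilon H/4$. The event on which an estimate fails adds at most $\epsilon H/2$. Thus the controller is $\epsilon$-optimal.

The number of operations is polynomial in $K$, $H$, $1/\epsilon$, $e^\eta$, $A^k$, and $\kappa^N$. The bound follows from $e^\eta\le2\kappa$, $A^k\le Ae^\Lambda$, and $\kappa^N\le\kappa e^{2\Lambda}$. □

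## 4. Example: A maze followed by a lock.

Our example depends on a secret string $s\in\{0,1\}^n$. The system first crosses a maze, which leads either to a cost-free goal or to a lock. The lock costs nothing to a controller that knows $s$, and a constant fraction of $H$ to one that never finds it. Consequently $J^*$ does not distinguish the two outcomes, and neither do the basis functions on the maze.

The optimal policy almost never reaches the lock, so the samples say little about it. It avoids the lock through a small advantage at each of many stages. The distortion of the sampling distribution conceals that advantage in the one stage where a sample could reveal it.

### 4.1. The lock.

Let $2\le n\le H/6$, so that $\beta=\alpha^{3n}\ge1/2$. Write $d$ for Hamming distance, and let
$$f(z)=\frac{z(6n-z)}{12n}.$$
For integers $0\le z<3n$,
$$f(z+1)-f(z)=\frac{6n-2z-1}{12n}\in(0,1/2).\tag{5}$$
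The lock has deterministic transitions, an absorbing *goal* of zero cost, and three further kinds of state.

- *Entry states* are binary strings $v$ of length less than $n$. An action appends a bit at no cost. When the length reaches $n$, the system moves to the walking state $(0,v)$. The empty string is the *entrance*.

- *Walking states* are pairs $(t,w)$ with $0\le t<2n$ and $w\in\{0,1\}^n$. If $w=s$, the state is an *exit*, and every action leads to the goal at no cost. Otherwise, each of the $n$ actions flips one bit of $w$ and increases $t$ by one, at cost $\alpha^{-t}[f(t+1)-f(t)]$. When $t$ reaches $2n$, the system moves to the writing state with the current $w$ and an empty $v$.

- *Writing states* are pairs $(w,v)$ with $w\in\{0,1\}^n$ and $v$ of length $i<n$. An action appends a bit to $v$. Appending $w_{i+1}$ is free. Appending the other bit costs $\alpha^{-2n-i}[f(2n+d_1+1)-f(2n+d_1)]$, where $d_1=d(v,w_{\le i})$. When the length reaches $n$, the system moves to $(0,v)$.

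By (5), all costs lie in $[0,1]$. Only the location of the exits depends on $s$.

**Lemma 4.1.** (a) *At each state of the lock, $J^*$ is a polynomial of degree at most two in the bits of $s$. It is zero at the entrance, and $J^*(0,w)=f(d(w,s))$.*

(b) *A trajectory that starts at the entrance and meets no exit up to time $n+H/2$ has discounted cost at least $\alpha^nH/36$.*

**Proof.** For $v$ of length $i$, let $d_2=d(v,s_{\le i})$, and at a writing state let $d_3=d(w_{>i},s_{>i})$. Define $J$ to be zero at the goal, and put
$$\begin{aligned}J(v)&=\alpha^{n-i}f(d_2),\\ J(t,w)&=\alpha^{-t}\left[f(t+d(w,s))-f(t)\right],\\ J(w,v)&=\alpha^{-2n-i}\left[f(2n+d_1+d_3)-f(2n+d_1)+\beta f(d_2)\right].\end{aligned}$$
These formulas agree where one kind of state passes into the next, that is, at $i=n$ and at $t=2n$. Each distance is affine in $s$, so each formula is quadratic in $s$. It remains to verify Bellman's equation.

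At an entry state, appending $s_{i+1}$ preserves $d_2$ and attains $J(v)$. The other action increases $d_2$.

At an exit, both sides of the equation vanish. At any other walking state, moving to $w'$ gives a total of $\alpha^{-t}[f(t+1+d(w',s))-f(t)]$. This is smallest when $d(w',s)=d(w,s)-1$, and it then equals $J(t,w)$.

At a writing state, use primes for the distances after the action. The immediate cost plus $\alpha$ times the next value is
$$\alpha^{-2n-i}\left[f(2n+d_1'+d_3')-f(2n+d_1)+\beta f(d_2')\right].$$
Appending $s_{i+1}$ preserves both $d_1+d_3$ and $d_2$, and so attains $J(w,v)$. The other action increases $d_2$ by one and changes $d_1+d_3$ by one. By (5), the last term in the brackets then rises by at least $\beta(4n+1)/(12n)$, while the first falls by at most $(2n-1)/(12n)$. Since $\beta\ge1/2$, this action is worse. Hence $J=J^*$, which proves (a).

After $n$ entry steps, a trajectory that avoids the exits repeats rounds of $2n$ walking steps and $n$ writing steps. Discounted to its start, each round costs at least $f(2n)=2n/3$. The first $\lfloor H/(6n)\rfloor\ge H/(12n)$ rounds take at most $H/2$ steps, over which the discount remains at least $1/2$. This proves (b). □

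### 4.2. The maze and the sampling distribution.

Let $n=kb$, and split $s$ into blocks $s^1,\dots,s^k$ of $b$ bits. Fix a number $\ell$ of stages and put $D=k\ell$. The maze consists of $R$ complete $2^b$-ary trees of depth $D$. We will take $R$ large and a probability $\tau>0$ small.

All actions in the maze are free. At a vertex of depth $t<D$, let $i=1+(t\bmod k)$. An action $a\in\{0,1\}^b$ leads with probability $1-\tau$ to the corresponding child. With probability $\tau$ it makes a *side transition* to the walking state $(0,w)$, where $w$ has $a$ in block $i$ and zeros elsewhere. A leaf has one action. It leads to the goal if the leaf is *good*, and to the entrance of the lock otherwise.

The vertices at depths $k,2k,\dots,\ell k$ are *checkpoints*. The *word* of a checkpoint is the concatenation of the last $k$ actions on its path. The *spine* of a tree is the path on which every word is $s$.

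Define $p$ by $p/(1-p)=e^{\eta/2}$. Give each checkpoint an independent mark, $+$ or $-$. If its word is $s$, use the *favorable law*, under which $+$ has probability $p$. Otherwise use the *ordinary law*, under which $+$ has probability $1-p$. A leaf is good when more than half of the $\ell$ marks on its path are $+$.

By the Chernoff bound, a path of favorable marks ends at a bad leaf, and a path of ordinary marks ends at a good leaf, each with probability at most
$$\gamma=\left(2\sqrt{p(1-p)}\right)^\ell=\cosh(\eta/4)^{-\ell}\le\kappa^{-\ell/16}.\tag{6}$$
The last step uses $\cosh2z\le\cosh^4z$ twice.

At each depth, assign state names to the vertices by an independent uniform permutation. The name of a vertex thus reveals its depth and nothing else. Let $c$ put mass $1-\tau$ uniformly on the roots and mass $\tau$ uniformly on all states.

**Lemma 4.2.** *Assumption 1.1 holds with at most $n^2$ basis functions, which do not depend on $s$, the marks, or the permutations. At depth $t<D$, the only optimal action is $s^i$, where $i=1+(t\bmod k)$. Moreover, $c^TJ^*\le(D+1)\tau H$.*

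**Proof.** By Lemma 4.1, $J^*$ vanishes at every leaf. Backward induction shows that it has a common value $V_t$ at depth $t$, and that
$$V_t=\alpha\left[(1-\tau)V_{t+1}+\tau\min_af\bigl(z_i+d(a,s^i)\bigr)\right],$$
where $z_i$ is the number of ones of $s$ outside block $i$. The minimum is attained only at $a=s^i$, and it equals $f(z_i)$. Hence $V_t$ is quadratic in $s$, and $V_0\le D\tau H$.

Let $r^*$ list the multilinear monomials of degree at most two in $s$. There are $1+n+\binom n2\le n^2$ of them. Their coefficients in $J^*(x)$ form the row of $\Phi$ at $x$. □

We now define $\bar\mu$. For a spine vertex $x$ of depth less than $D$, consider the first spine checkpoint strictly below $x$. Put $h(x)=e^{-\eta/2}$ if that checkpoint is marked $+$, and $h(x)=e^{\eta/2}$ if it is marked $-$. At all other states put $h(x)=1$. Let
$$\bar\mu(x)=\frac{h(x)\mu^*(x)}{\mu^{*T}h}.$$
Both $h$ and $\mu^{*T}h$ lie in $[e^{-\eta/2},e^{\eta/2}]$, so Assumption 1.2 holds for every outcome of the construction. Note that
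$$pe^{-\eta/2}=1-p,\qquad(1-p)e^{\eta/2}=p.\tag{7}$$
Thus reweighting by $h$ changes the law of one mark from favorable to ordinary.

### 4.3. A lower bound on $Q$.

**Lemma 4.3.** *Choose $s$ uniformly, and choose the marks and names as above. Consider a controller that performs at most $q'$ operations, including an inspection of each state that it visits up to time $t_1=D+1+n+H/2$. Except with probability*
$$q'(2\gamma+\ell2^{-n})+o(1),$$
*the system reaches the entrance at time $D+1$ and meets no exit up to time $t_1$. The term $o(1)$ vanishes as $R\to\infty$ and $\tau\to0$, uniformly over such controllers.*

**Proof.** We compare the interaction with two simpler experiments.

*The first experiment.* No side transitions occur, and trees are marked independently as they are needed.

- The initial state is the root of a new tree.
- Inspection of a maze name not seen before reaches a uniformly random vertex of that depth in a new tree.
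- A sample draws $t$ with probability $(1-\alpha)\alpha^t$ and returns the state reached by $u^*$ after $t$ steps from the root of a new tree. If $t<D$, the first spine checkpoint strictly below that state has the ordinary law.

A vertex first returned as an initial state, a sample, or a child receives a uniformly random unused name of its depth.

The true interaction can be coupled with this experiment except with probability $o(1)$. Indeed, suppressing side transitions and starts outside the roots changes $\mu^*$ and the trajectory by at most $(D+1)\tau$ in variation distance, and $h$ is bounded above and below. Given $s$, the marks, and the vertices seen so far, the unused names at each depth are matched uniformly with the unseen vertices. Each sample or inspection of an unused name selects any given tree with probability $O(1/R)$. With probability tending to one, therefore, no tree is selected twice.

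Finally, a tree has finitely many possible markings, and their frequencies among the $R$ trees converge to their probabilities. The selected trees are thus asymptotically independent. They have the original law, reweighted by $h$ in the case of a sample. By (7), this reweighting preserves the mass at each depth and has the stated effect on one mark. All these estimates depend on the controller only through $q'$.

*The second experiment.* Make the following changes.

- The lock has no exits.
- A sample with $t>D$ returns the goal.
- In a sampled tree, the checkpoints on the path from the root to the sampled vertex, inclusive, keep the favorable law. All other marks, in all trees, have the ordinary law.

Within a tree, the controller can reach only descendants of the vertex at which it entered. In the second experiment these descendants carry independent ordinary marks. Hence everything that the controller sees is independent of $s$.

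Call a checkpoint in a sampled tree *exempt* if it lies at or above the sampled vertex, or at the first checkpoint depth below it. Those exempt checkpoints that lie on the path of a reachable leaf have the same law in both experiments. So does every checkpoint whose word differs from $s$. Couple all these marks to be equal. The experiments then agree until one of the following occurs.

(a) A sample with $t>D$ comes from a tree whose spine ends at a bad leaf.

(b) The controller inspects a walking state $(t,s)$.

(c) The controller inspects a leaf whose path has a nonexempt checkpoint with word $s$.

By (6), each sample causes (a) with probability at most $\gamma$. We bound (b) and (c) in the second experiment. In a sampled tree, each nonexempt word on the path of an inspected leaf consists entirely of actions below the sampled vertex, so it is chosen by the controller. In the other trees, the words depend only on the controller's choices and on the uniformly random entry vertex.

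All these words, and the strings in inspected walking states, are therefore independent of $s$. Each inspection causes (b) or (c) with probability at most $\ell2^{-n}$. The experiments thus disagree with probability at most $q'(\gamma+\ell2^{-n})$.

It remains to consider the initial tree in the second experiment. Until the controller first inspects a good leaf of that tree, it behaves as it would if all its leaves were bad. In that modified run, the leaves it inspects are independent of the marks of the initial tree. By (6), the probability that any of them is good is at most $q'\gamma$.

The leaf reached by the system, and all later states up to time $t_1$, are among those inspected. The lemma follows. □

**Theorem 4.1.** *For $\epsilon\in(0,10^{-3}]$ and $M=\min\{\Lambda,A,\sqrt K,H\}$,*
$$Q\ge\frac{e^{M/64}}{AL}-L.$$

**Proof.** Let $b=\lfloor\log_2A\rfloor$, so that $b\ge\frac23\ln A$. If $M<12b$, then $e^{M/64}\le A$ and there is nothing to prove. Otherwise take
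$$k=\left\lfloor\frac M{6b}\right\rfloor\ge2,\qquad n=kb,\qquad\ell=\left\lfloor\frac L{8k}\right\rfloor.$$
Then $M/12\le n\le M/6$. The example therefore has at most $A$ actions and $K$ basis functions, and $2\le n\le H/6$.

Since $L\ge6H$, we have $\ell\ge L/(16k)$. Also $k\le\Lambda/(4\ln A)$, so $\ell\ln\kappa\ge\Lambda/4$. By (6), $\gamma\le e^{-M/64}$. Moreover, $2^{-n}\le e^{-M/64}$ and $2+\ell\le L/3$.

Suppose that a controller uses at most $q$ operations, where $q+L\le e^{M/64}/L$. Add inspections of the states that it visits up to time $t_1$. There are at most $L$ of these. The exceptional probability in Lemma 4.3 is then at most $1/3+o(1)$, which is below $1/2$ for suitable $R$ and $\tau$.

By Lemma 4.1(b), the expected cost, averaged over the random instance, is at least
$$\frac12\,\alpha^{D+1+n}\,\frac H{36}\ \ge\ \frac{\alpha^DH}{144}\ \ge\ \frac{\epsilon^{1/4}H}{144}\ \ge\ 1.2\,\epsilon H.$$
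Here we used $\alpha^{n+1}\ge1/2$, $\alpha\ge e^{-2/H}$, and $D\le L/8$. By Lemma 4.2, $c^TJ^*<0.2\,\epsilon H$ when $\tau$ is small. All the instances share the data known to the controller, so it fails to be $\epsilon$-optimal on at least one of them. □

## 5. Dealing with ties.

The proof of Theorem 3.1 uses the fact that $u^*$ is one of the policies $u_r$. This is automatic when the optimal policy is unique. Lemma 2.1, like the theorem on which it is modeled, holds for an arbitrary optimal policy. For control, that freedom is costly even with exact sampling.

**Theorem 5.1.** *Let $\epsilon\le10^{-3}$, and let $n$ be an integer with $2\le n\le\min\{A,\sqrt K,H/6\}$. Suppose that a controller is $\epsilon$-optimal whenever Assumption 1.1 holds and $\bar\mu$ is exactly the ideal distribution of some optimal stationary policy. Then it uses more than $2^{n-2}-H$ operations in the worst case.*

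**Proof.** Use the maze with $b=1$ and $D=n$, but with no side transitions and no marks. In each tree, let exactly one leaf be good, chosen uniformly and independently of $s$ and of the other trees. Keep the random names and the vector $c$.

Now $J^*$ vanishes throughout the maze, so Assumption 1.1 holds and every action in the maze is optimal. Let $\bar\mu$ be the ideal distribution of an optimal policy that moves from each root to the good leaf of its tree.

As in Lemma 4.3, except with probability $o(1)$, every sample is either the goal or a vertex of a new tree, and every inspection of an unused maze name reaches a new tree. What is seen in those trees is independent of $s$ and of the good leaf in the initial tree.

Add inspections of the at most $H$ states visited up to time $t_1$. Compare with the run in which the lock has no exits and the initial tree has no good leaf. Each inspection separates the two runs with probability at most $2^{-n}$.

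If the controller uses at most $2^{n-2}-H$ operations, the runs agree with probability at least $3/4-o(1)$. Lemma 4.1(b) then gives expected cost at least $\frac12\alpha^{2n+1}H/36\ge H/144$. Since $c^TJ^*\le\tau H$, this contradicts $\epsilon$-optimality for small $\tau$. □

## 6. Closing remarks.

With an exact basis, distorting the ideal distribution by a factor $e^\eta$ multiplies the cost of approximation by roughly $e^\eta$. Under Assumptions 1.1 and 1.2, and in the parameter range of §1.4, the cost of control is instead exponential in $\Lambda$. Several questions remain.

(i) Theorem 3.1 counts samples and inspections. We have not given an efficient algorithm for the minimization that defines $\omega_j$.

(ii) Approximation requires only the one-sided condition $\mu^*\le e^\eta\bar\mu$. Theorem 4.1 applies to this larger class of instances, but the proof of Theorem 3.1 does not.

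(iii) The lower bound allows access to $\bar\mu$ only through samples, and its example has very small gaps between optimal and suboptimal actions. It does not cover controllers that can evaluate $\bar\mu(x)$, or problems with substantial gaps. It also leaves the order of $\ln Q$ open when $\Lambda$ exceeds $\min\{A,\sqrt K,H\}$.

(iv) The lower bound extends at once to any class of inexact bases that includes the exact ones. The best dependence of a policy guarantee on the error of the basis is unknown.
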